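# Tight Bounds on Exclusion under Equal-Error Regulation When Competing Firms Choose Whom to Serve

Claude

*Autonomous unpublished manuscript*

## Abstract

Elzayn and Fish showed that requiring a data-driven monopolist to roughly equalize error across two groups helps the minority, at a bounded cost to the majority. We show that this conclusion does not extend to competition if firms may decline to serve a group and the rule compares only the groups a firm serves. Consider $n\ge2$ identical firms facing proportional demand from $k\to\infty$ groups with Zipf sizes and equal data costs. For every fixed error tolerance and competition exponent, and in every equilibrium, the expected share of consumers left unserved tends to a constant $u_n$. Here $u_2=1-2/e$ and $\frac1{n+4}\le u_n\le\frac1{n+1}$. Without the rule this share tends to zero. The rule also raises almost every consumer's error by an unbounded factor. We prove upper bounds for all markets with identical firms that match the exclusion, and the exponent of the accuracy loss, up to a factor $1+O(1/n)$. For a winner-take-all duopoly under exact error equality, $1-2/e$ is the exact worst case as data become cheap.

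## 1 Introduction

Firms that pay for training data have reason to buy less of it for small groups. Elzayn and Fish [4] formalized this incentive and showed that it survives competition. They then analyzed a remedy for the monopoly case: a cap on the ratio between groups' error rates. Their Theorems 3 and 4 say that the cap lowers the minority's error, raises the majority's by a bounded factor, and costs the firm some profit.

We ask how far these guarantees extend to competing firms. We also allow a choice that [4] sets aside by studying interior solutions: a firm may stay out of a group's market. A speech recognition vendor, for example, can equalize accuracy across its languages by supporting fewer languages. A monopolist with cheap data makes almost no use of this option. Competing firms do use it, however cheap data are. When market size per unit of data cost is spread over many scales, the cap leads them to divide the market into tiers. The bottom groups get no product, and almost all others get a worse one. We determine the limiting outcome of every equilibrium and show that it is close to the worst possible.

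Fairness rules are known to have side effects. Chaintreau, Maio and Ziani [2] show that a balanced-data requirement can prevent a small data market from forming, but that its cost vanishes in large markets. Gradwohl, Shapira and Tennenholtz [7] give examples in which making each competing classifier fair makes the overall outcome less fair. Sun, Xu and Zhou [11] show that requiring uniform effort in all of a player's Tullock contests leaves total effort and payoffs unchanged in semi-symmetric networks. The idea that a uniformity requirement can reduce coverage comes from work on uniform pricing [12].

Our limiting game is the directional location game of Cancian, Bills and Bergstrom [1]. Its two-player equilibrium is known [5, 8]. Lotker, Patt-Shamir and Tuttle [8] also prove that its *symmetric* equilibrium is unique for every $n$, and [9] treats symmetric equilibria with multiple moves. Our contributions are the reduction of the regulated market to this game, the bounds on exclusion and accuracy, and a proof that the game has no asymmetric equilibria for any $n$. The last is what lets our results cover every equilibrium.

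## 2 Modeling Framework

There are $n$ identical firms and $k$ groups. Group $g$ has size $\mu_g>0$, with $\sum_g\mu_g=1$. As in [4], reaching error $\epsilon\le1$ on group $g$ costs $\gamma_g/\epsilon^q$, where $q>0$ is the learning rate. We set startup costs to zero.

It is convenient to work with the *level* $x=\epsilon^{-q}$. Firm $i$ chooses $x_{gi}\in\{0\}\cup[1,\infty)$ for each group, where $0$ means that it does not serve the group. Its profit is

$$\sum_g\big(\mu_gD_{gi}-\gamma_gx_{gi}\big),\qquad D_{gi}=\frac{x_{gi}^r}{\sum_jx_{gj}^r},\qquad r=\frac\rho q .$$

This is the proportional demand of [3, 4] with competition exponent $\rho>0$. A group that no firm serves generates no revenue. We also allow $\rho=\infty$, *winner-take-all* demand, where the serving firms with the highest level share the group equally.

The *equal-error rule* with tolerance $\chi\ge0$ requires $\epsilon_{gi}\le(1+\chi)\epsilon_{hi}$ **for all groups $g,h$ that firm $i$ serves**. Equivalently, a firm's nonzero levels lie within a factor $K=(1+\chi)^q$ of one another. Exempting unserved groups is our main departure from [4].

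Equilibrium always means Nash equilibrium in possibly mixed strategies. All proofs are in the appendix.

**Lemma 1 (Existence).** *For every $\rho\in(0,\infty]$, an equilibrium exists both with and without the rule.*

Let $v_g=\mu_g/\gamma_g$ be the *break-even level* of group $g$, the level that its entire revenue would buy. Write $V=\min_gv_g$ and $R=\max_gv_g/V$. We assume throughout that $V\ge1$. Let $X_g=\max_ix_{gi}$ be the best level offered to group $g$. We measure an outcome by

$$U=\sum_g\mu_g\Pr[X_g=0],\qquad L=\sum_g\mu_g\,\mathbb E\ln^+\frac{v_g}{\max(X_g,V)} .$$

Thus $U$ is the expected unserved share. The quantity $e^{L/q}$ is the geometric mean of the factor by which a consumer's best available error exceeds her group's break-even error. In computing $L$, no consumer, served or not, is charged an error above $V^{-1/q}$.

Let $W(\Lambda)=\sup_{y>0}\sum_{g:\,y\le v_g\le\Lambda y}\mu_g$. A sequence of markets is *diffuse* if $W(\Lambda)\to0$ for every fixed $\Lambda\ge 1$.

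The main example is the *Zipf market*, which has equal data costs and $\mu_g=1/(gH_k)$, where $H_k=\sum_{g\le k}1/g$. Here $R=k$ and $W(\Lambda)\le(1+\ln\Lambda)/H_k$, so these markets are diffuse as $k\to\infty$. The value of $V$ may grow arbitrarily fast with $k$.

## 3 Monopoly

First consider the monopolist of [4], who captures a share $\alpha-\beta\epsilon_g$ of each group it serves, with $0<\beta\le\alpha\le1$.

**Lemma 2 (Monopoly Coverage).** *Under the equal-error rule, every optimal choice of the monopolist has $U\le\frac2\alpha V^{-1/(q+1)}$.*

Once this bound falls below the smallest group size, the monopolist serves everyone, and its problem is the one studied in [4]. So with cheap data, the option to decline a group is harmless under monopoly.

## 4 Competition

From now on $n\ge2$. Without regulation, competition keeps every group near its break-even level.

**Lemma 3 (Unregulated Competition).** *There is a constant $C=C(n,r)$ such that every unregulated equilibrium satisfies*

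$$\Pr[X_g\le\delta v_g]\le C\delta\qquad\text{whenever }\delta v_g\ge1 .$$

*Consequently $L\le C$, and $U\to0$ along any diffuse sequence.*

For example, when $\rho=q$ and $V\ge n^2/(n-1)$, the first-order conditions give the interior equilibrium $x_{gi}=(n-1)v_g/n^2$. Every group is served, and total industry profit is $1/n$.

## 5 Regulation

Under the rule, each firm must in effect pick one level. It cannot afford groups whose break-even level is far below its choice. Among the other groups, it wins those that the next firm up cannot afford. This suggests a game in which each firm picks a point of $[0,1]$ and earns the distance to the next point on its right.

Let $T_1,\dots,T_n\in[0,1]$ be independent, with distribution functions $F_1,\dots,F_n$. Define

$$N_i(t)=\min\big(\{1\}\cup\{T_j:j\ne i,\ T_j>t\}\big),\qquad w_i(t)=\mathbb E N_i(t)-t .$$

Let $S_j$ be a sum of $j$ independent variables with density $f(z)=(n-1)(1-z)^{n-2}$ on $[0,1]$. Put

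$$m(y)=\sum_{j\ge0}\Pr[S_j\le y],\qquad p_n=\frac1{m(1)},\qquad u_n=1-np_n .$$

Let $F^*$ be the distribution of $1-p_nm(Y)$, where $Y$ is uniform on $[0,1]$.

**Lemma 4 (Uniqueness).** *Numbers $\pi_1,\dots,\pi_n$ and distributions $F_1,\dots,F_n$ satisfy*

$$w_i(t)\le\pi_i\ \text{ for all }i,t,\qquad\sum_i\pi_i\le1-\mathbb E\min_iT_i\tag{1}$$

*if and only if $F_i=F^*$ and $\pi_i=p_n$ for all $i$. In that case $\mathbb E\min_iT_i=u_n$.*

Condition (1) does not depend on how ties are resolved, which is why it can be applied to limits of market equilibria.

Now draw $n$ independent points from $F^*$. They cut $[0,1]$ into $n+1$ intervals. Let $\ell_n$ be half the expected sum of the squared lengths of these intervals.

**Lemma 5 (Constants).** *We have $p_2=1/e$, $u_2=1-2/e\approx0.264$ and $\ell_2=\frac12-\frac2{e^2}\approx0.229$. For every $n\ge2$,*

$$\frac1{n+4}\le u_n\le\frac1{n+1},\qquad\ell_n\ge\frac1{n+10}.$$

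**Theorem 1 (Exclusion).** *Fix $n\ge2$, $q$, $\chi$ and $\rho\in(0,\infty]$. Take any diffuse sequence of markets, and any equilibrium of each under the equal-error rule. Then:*

*(a) The unserved share $U$ tends to $u_n$.*

*(b) Each firm's expected profit tends to $p_n$, and expected spending on data tends to zero.*

*(c) Draw a consumer according to $\mu$. Her best available error, divided by her best available error in any unregulated equilibrium, tends to infinity in probability. (An unserved consumer has infinite error here.)*

The limits do not depend on the tolerance, the learning rate or the competition exponent. Part (c) rules out any analogue of Theorem 3 of [4] in this setting. Part (b) shows that firms can also gain from the rule. At $\rho=q$, industry profit rises from $1/n$ in the interior equilibrium to a limit of at least $n/(n+1)$.

In Zipf markets the loss of accuracy is polynomial in $k$, and no other way of tightly capping each firm's inequality avoids this.

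**Theorem 2 (Price of Fairness).** *Fix $n\ge2$ and $q$, and consider Zipf markets with $k\to\infty$.*

*(a) For fixed $\chi$ and $\rho\in(0,\infty]$, every equilibrium under the equal-error rule has $L\ge(\ell_n-o(1))\ln k$.*

*(b) Fix $\theta\in[0,1/n)$. Let the firms' actions have any joint distribution in which expected total spending is at most $1$, and each firm's errors on the groups it serves are within a factor $k^{\theta/q}$ of one another. Then*

$$L\ge\Big(\frac{(1-n\theta)^2}{2(n+1)}-o(1)\Big)\ln k .$$

In a duopoly, the rule therefore takes the error factor $e^{L/q}$ from a constant to at least $k^{0.229/q}$ for large $k$. Part (b) covers any mandates or fines that enforce such a cap, provided that firms are unsubsidized and break even in expectation.

Finally, no market is much worse than these.

**Theorem 3 (Tightness).** *For every market, every $\chi$ and every $\rho\in(0,\infty]$, each equilibrium under the equal-error rule satisfies*

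$$U\le\frac1{n+1}+\frac1V,\qquad L\le\frac{\ln R}{n}+\frac{\ln n}{r}+1 .$$

*The constant $\frac1{n+1}$ cannot be lowered in a bound that holds for all $\rho$. If $n=2$, $\chi=0$ and $\rho=\infty$, then*

$$U\le1-\frac2e+\frac1V .$$

Together with Lemma 5 and Theorems 1 and 2, this determines the worst-case unserved share (as $V\to\infty$) and the worst-case exponent $L/\ln R$ (as $R\to\infty$). Both equal $(1+O(1/n))/n$ for every fixed $\chi$ and $\rho$. For a winner-take-all duopoly under exact equality, the worst-case unserved share is exactly $1-2/e$.

## 6 Discussion

A rule that helps the minority under monopoly can hurt almost everyone under competition, even when firms are identical and data are cheap. The harm is easy to miss in an audit, since each firm's errors are nearly equal across its own customers. A duty to serve every group would remove the exclusion. By Theorem 2(b), it would not remove the polynomial loss of accuracy in Zipf markets.

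Our lower bounds are asymptotic. In Zipf markets $W(\Lambda)$ decays only like $1/\ln k$, so the constants are not predictions for markets with few groups. Like [4], we omit prices and transfer learning. For a given $(n,\rho,\chi)$ other than $(2,\infty,0)$, we place the worst-case unserved share between $u_n$ and $1/(n+1)$ but do not determine it exactly.

## A Appendix

### A.1 Additional Models of Competition

The proof of Theorem 1(a) and (b) uses only two properties of demand:

- A served group is divided entirely among the firms that serve it.
- A serving firm whose level is at least $\Lambda$ times every rival's receives a share that tends to $1$, uniformly, as $\Lambda\to\infty$.

Those conclusions therefore hold for the equilibria of any such demand model, including proportional demand with group-specific exponents bounded away from zero. They also hold if each firm's costs differ from $\gamma_g$ by at most a fixed factor $c$, since the terms $1/\Lambda$ in the proof just become $c/\Lambda$. We make no claim about the multilinear and tolerance models of [4], which lack the second property.

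### A.2 Deferred Proofs

We write $\pi_i$ for firm $i$'s equilibrium profit, and read $\Lambda^{-r}$ and $1/r$ as $0$ when $r=\infty$. Note that $\sum_g\gamma_g=\sum_g\mu_g/v_g\le1/V$.

***Proof of Lemma 1.*** Actions costing more than $1$ are strictly dominated by serving no one. The remaining feasible actions form a compact set. For finite $r$, profits are continuous on this set because the level $0$ is isolated. A game with compact metric action sets and continuous payoffs has a mixed equilibrium [6].

For $r=\infty$ we use a payoff-security argument in the style of [10]. Take equilibria with $r\to\infty$. Along a subsequence they converge weakly to a profile $\sigma$, and their profits converge to numbers $\pi_i$. Let $\Pi_i(x)$ be firm $i$'s winner-take-all profit from action $x$ against $\sigma$.

If $x$ is feasible, so is $(1+\delta)x$. For all but countably many $\delta>0$, this action almost surely ties with no rival on any group it serves. For such $\delta$, passing to the limit gives

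$$\pi_i\ge\Pi_i((1+\delta)x)\ge\Pi_i(x)-\delta\sum_g\gamma_gx_g .$$

Hence $\pi_i\ge\Pi_i(x)$ for all $x$. Total profit is a continuous function of the actions that does not depend on $r$, so the profits under $\sigma$ sum to $\sum_i\pi_i$. Each firm therefore earns exactly $\pi_i$, and $\sigma$ is an equilibrium. □

***Proof of Lemma 2.*** Serving every group at level $V^{q/(q+1)}$ is feasible. It gives error $V^{-1/(q+1)}$ and costs at most $V^{-1/(q+1)}$, so it earns at least $\alpha-2V^{-1/(q+1)}$. A choice that leaves a share $U$ unserved earns at most $\alpha(1-U)$. □

***Proof of Lemma 3.*** Let $E=\{X_g\le\delta v_g\}$ and $a=2(3n)^{1/r}$. Some firm $i$ has $\mathbb E[D_{gi}\mathbf 1_E]\le\Pr[E]/2$. Let it replace $x_{gi}$ by $a\delta v_g$ whenever $x_{gi}\le\delta v_g$.

Its share becomes at least $3/4$ on $E$ and does not fall elsewhere. Its cost rises by at most $a\delta\mu_g$. Equilibrium requires $\Pr[E]/4\le a\delta$, so $C=4a$ works. Next,

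$$L=\sum_g\mu_g\int_0^{\ln(v_g/V)}\Pr[X_g<v_ge^{-z}]\,dz\le C .$$

Taking $\delta=1/v_g$ gives $U\le C\sum_g\mu_g/v_g\le C(W(\Lambda)+1/\Lambda)$ for every $\Lambda\ge1$. This implies the last claim. □

***Proof of Lemma 4.*** Assume (1). We will use the formula

$$w_i(t)=\int_t^1\prod_{j\ne i}\big(1-F_j(s)+F_j(t)\big)\,ds .$$

*Step 1: indifference.* For every realization, $\sum_i(N_i(T_i)-T_i)\ge1-\min_iT_i$. The inequality is strict exactly when two points coincide below $1$. Hence

$$\sum_i\pi_i\ge\sum_i\mathbb E\,w_i(T_i)\ge1-\mathbb E\min_iT_i\ge\sum_i\pi_i .$$

So $w_i(T_i)=\pi_i$ almost surely, and no two players share an atom below $1$.

Since $N_i$ is nondecreasing and right-continuous, $w_i$ is right-continuous and upper semicontinuous. Thus $w_i=\pi_i$ on the whole support of $F_i$. Also $\pi_i\ge w_i(1/2)>0$ and $w_i(t)\le1-t$. So the top point $\bar t_i$ of that support is below $1$.

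*Step 2: equal payoffs.* At $t=\bar t_i$, player $i$ never lies above $t$, so $N_j(t)\ge N_i(t)$. Hence $\pi_j\ge w_j(\bar t_i)\ge w_i(\bar t_i)=\pi_i$ for all $i,j$. Call the common value $\pi$.

*Step 3: no atoms in $(0,1]$.* Suppose $j$ has an atom at $t>0$. Then $t<1$, and $w_i$ jumps upward at $t$ for each $i\ne j$. So for small $\delta$ we have $w_i<\pi$ on $(t-\delta,t)$, and no rival of $j$ has mass in $(t-\delta,t]$. This gives $w_j(t-\delta/2)=\pi+\delta/2$, a contradiction. Each $F_i$ is therefore continuous on $[0,1]$, though possibly positive at $0$.

*Step 4: symmetry.* Suppose that $\Delta^*=\max_{i,j,t}(F_i(t)-F_j(t))>0$, and let $t^*$ be the smallest maximizing point. Let $i$ maximize $F_i(t^*)$. Among the players $j$ minimizing $F_j(t^*)$, choose one with the smallest $\bar t_j$. Write $\Delta=F_i-F_j$.

The point $t^*$ is in the support of $F_i$. If $t^*=0$, this is because $F_i(0)>0$. If $t^*>0$ and it were outside the support, then $\Delta\ge\Delta^*$ just to its left, contradicting its minimality. Therefore

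$$0\le w_i(t^*)-w_j(t^*)=\int_{t^*}^1P(s)\,\big(\Delta(s)-\Delta^*\big)\,ds,\qquad P(s)=\prod_{l\ne i,j}\big(1-F_l(s)+F_l(t^*)\big).$$

The integrand is nonpositive. We show that it is negative just below $\bar t_j$, which is a contradiction.

First, $\bar t_j>t^*$ because $F_j(t^*)<1$. Second, $\Delta(\bar t_j)\le0$, so $\Delta<\Delta^*$ near $\bar t_j$. Third, a factor of $P(s)$ vanishes only if $F_l(t^*)=0$ and $\bar t_l\le s$. By our choice of $j$, this is impossible for $s<\bar t_j$.

So all $F_i$ equal one distribution $F$, with a common payoff function $w$. It has no atom at $0$, since such an atom would be shared.

*Step 5: identification.* Suppose an interval $(a,b)\subset[0,1]$ has no mass and $b$ is in the support. Then $w(t)=\pi+b-t>\pi$ on $(a,b)$, which is impossible. So the support is an interval $[0,\bar t]$, and $F$ is strictly increasing on it.

Let $G(y)=1-F^{-1}(1-y)$ for $y\in[0,1]$. The rivals' values $1-F(T_j)$ are independent and uniform. The probability that none falls in $(y-z,y)$ is $(1-z)^{n-1}$. Hence, at $t=1-G(y)$,

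$$w(t)=G(y)-\int_0^yG(y-z)f(z)\,dz.\tag{2}$$

Setting this equal to $\pi$ gives a renewal equation. Iterating it shows that its only bounded solution is $G=\pi m$, because $\Pr[S_j\le1]\to0$. Since $G(1)=1$, we get $\pi=p_n$ and $F=F^*$.

Conversely, $m$ is continuous and strictly increasing on $[0,1]$, with $m(0)=1$. So (2) applies to $F^*$ and gives $w=p_n$ on $[0,1-p_n]$. Above that interval, $w(t)=1-t<p_n$. There are no ties, so $np_n=1-\mathbb E\min_iT_i$. □

***Proof of Lemma 5.*** For $n=2$ we have $m(y)=e^y$, which gives $p_2$ and $u_2$. Let $A\ge B$ be the two values of $1-T_i=e^{Y_i-1}$. Then $\mathbb EA=2/e$, $\mathbb E[A^2+B^2]=1-e^{-2}$ and $\mathbb E[AB]=(1-1/e)^2$. Hence

$$2\ell_2=\mathbb E\big[(1-A)^2+(A-B)^2+B^2\big]=1-4e^{-2}.$$

For general $n$, we have $u_n=\mathbb E\min_iT_i\le w(0)=p_n$. Together with $u_n=1-np_n$, this gives $u_n\le\frac1{n+1}\le p_n$.

Since $f(z)\ge(n-1)\Pr[S_1>z]$ on $[0,1]$, the density of $m$ satisfies

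$$m'(y)=\sum_{j\ge0}\mathbb E[f(y-S_j);\,S_j\le y]\ge(n-1)\sum_{j\ge0}\Pr[S_j\le y<S_{j+1}]=n-1 .$$

So $F^*$ is Lipschitz with constant $\lambda=1/((n-1)p_n)$, and $1\le\lambda\le\frac{n+1}{n-1}$. Therefore

$$u_n=\int_0^1(1-F^*)^n\ge\frac1{\lambda(n+1)}=\frac{(n-1)(1-u_n)}{n(n+1)} .$$

This gives $u_n\ge\frac{n-1}{n^2+2n-1}$, which is at least $\frac1{n+4}$ for $n\ge3$. The exact value handles $n=2$.

Finally, $\ell_n$ is the expected area of the set of pairs $t<s$ with no point between them. Thus

$$\ell_n=\iint_{t<s}\big(1-F^*(s)+F^*(t)\big)^n\ge\int_0^{1/\lambda}(1-z)(1-\lambda z)^n\,dz=\frac1{\lambda(n+1)}\Big(1-\frac1{\lambda(n+2)}\Big).$$

The right side is at least $\frac1{\lambda(n+2)}\ge\frac{n-1}{(n+1)(n+2)}\ge\frac1{n+10}$. □

***Proof of Theorem 1.*** Along the sequence, choose $\Lambda\to\infty$ slowly enough that $\omega=W(\Lambda^3)\to0$. Eventually $\Lambda>K$.

Arrange the consumers along $[0,1)$ in increasing order of break-even level. Let $v(s)$ be the break-even level of consumer $s$, and let $M(y)=\sum_{g:\,v_g<y}\mu_g$. Then $v(s)<y$ exactly when $s<M(y)$, and $M(\Lambda^3y)-M(y)\le\omega$.

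Let $b_j=\max_gx_{gj}$ and $T_j=M(b_j)$. If firm $j$ serves no one, set $T_j=1$.

*Step 1: firms rarely serve groups they cannot afford.* Call group $g$ *overserved* if $X_g>\Lambda v_g$. More than $\Lambda\mu_g$ is spent on such a group. Profits are nonnegative in expectation, so expected total spending is at most $1$. The expected overserved share is therefore at most $1/\Lambda$.

If firm $j$ serves a consumer $s$ who is not overserved, the rule gives $b_j\le K\Lambda v(s)\le\Lambda^2v(s)$. Hence

$$s\ge M(b_j/\Lambda^2)\ge T_j-\omega.\tag{3}$$

Revenue equals the served share, so

$$\sum_i\pi_i\le1-U\le1-\mathbb E\min_jT_j+\omega+1/\Lambda.\tag{4}$$

*Step 2: a deviation.* Fix $t\in[0,1)$ and put $y=v(t)\ge1$. Then $M(y)\le t<M(\Lambda y)$. It follows that $M(\Lambda y)\le t+\omega$ and $M(y/\Lambda)>t-\omega$.

Let firm $i$ serve, at level $y$, exactly the groups with $v_g\ge\Lambda y$. This obeys the rule, costs at most $1/\Lambda$, and serves every consumer $s\ge t+\omega$. Define

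$$\tilde N=\min\big(\{1\}\cup\{T_j:j\ne i,\ T_j\ge t-\omega\}\big).$$

Consider a consumer $s\in(t+\omega,\tilde N-\omega)$ who is not overserved in the original profile. By (3), any rival serving her has $T_j<t-\omega$, and hence $b_j<y/\Lambda$. So firm $i$ gets a share of at least $1-n\Lambda^{-r}$ of such consumers. Equilibrium requires

$$\pi_i\ge\mathbb E\tilde N-t-2\omega-2/\Lambda-n\Lambda^{-r}.\tag{5}$$

*Step 3: the limit.* Take any subsequence along which the profits converge and the laws of the $T_j$ converge weakly. Define $w_i$ from the limit laws.

If $t$ is not an atom of any limit law, then $\mathbb E\tilde N-t\to w_i(t)$. By (5), the limit profit of firm $i$ is at least $w_i(t)$. Right-continuity extends this to all $t<1$, and $w_i(1)=0$. Together with (4), this shows that the limit satisfies (1).

By Lemma 4, every such limit has laws $F^*$ and profits $p_n$. By compactness, the whole sequence converges to this limit. Both ends of (4) now tend to $np_n$, so $U\to u_n$. Expected spending equals $1-U-\sum_i\pi_i$, which tends to $0$. This proves (a) and (b).

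*Step 4: errors.* Fix $c\ge1$. Suppose $g$ is not overserved and $X_g\ge v_g/c$. Then $v_g\in[b_j/\Lambda^2,\,cb_j]$ for some $j$. Once $\Lambda\ge c$, the expected share of groups with $X_g\ge v_g/c$ is therefore at most $n\omega+1/\Lambda$. So $X_g/v_g\to0$ in probability under the rule.

Without the rule, Lemma 3 bounds the expected share with $X_g\le\delta v_g$ by $C\delta+W(1/\delta)$, for any $\delta\in(0,1)$. The ratio of the regulated to the unregulated best level thus tends to $0$ in probability. This proves (c). □

***Proof of Theorem 2.*** Keep the definitions of $v(s)$, $M$, $b_j$ and $T_j$. Let $\tau(y)$ be $\log_k(y/V)$ truncated to $[0,1]$, with $\tau(0)=0$. Then

$$\frac L{\ln k}=\sum_g\mu_g\,\mathbb E\big(\tau(v_g)-\tau(X_g)\big)^+ .$$

For $z\in[0,1]$ we have $M(Vk^z)=1-H_{\lfloor k^{1-z}\rfloor}/H_k$. So $M(y)=\tau(y)+o(1)$ uniformly in $y$. Since $M(v(s))\le s<M(2v(s))$, we also have $\tau(v(s))=s+o(1)$ uniformly in $s$.

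Define overserved groups using $\Lambda=\ln k$. Their expected share is again at most $1/\Lambda$. In part (a), set $\theta=0$. If firm $j$ serves a consumer $s$ who is not overserved, then $b_j\le k^{\theta+o(1)}v(s)$. Hence $T_j\le s+h$ for a deterministic positive $h=\theta+o(1)$. The level that $j$ offers her has $\tau$-value at most $T_j+o(1)$. Therefore $L/\ln k\ge\mathbb E\Psi_h-o(1)$, where

$$\Psi_h=\int_0^1\Big(s-\max\big(\{0\}\cup\{T_j:T_j\le s+h\}\big)\Big)^+ds .$$

Remove the intervals $[T_j-h,T_j]$ from $[0,1]$. On the remainder, the integrands of $\Psi_h$ and $\Psi_0$ agree.

For (a), this gives $\Psi_h\ge\Psi_0-nh$. The quantity $\Psi_0$ is half the sum of the squared spacings, a continuous function of $(T_1,\dots,T_n)$. The proof of Theorem 1 shows that the laws of the $T_j$ converge to $F^*$. So $\mathbb E\Psi_0\to\ell_n$.

For (b), the remainder consists of at most $n+1$ intervals of total length at least $1-nh$. On each, the integrand is at least the distance to the interval's left endpoint. By Cauchy–Schwarz, $\Psi_h\ge(1-nh)^2/(2(n+1))$. □

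***Proof of Theorem 3.*** The two general bounds follow the deviation method of price-of-anarchy arguments [13].

*Unserved share.* By serving every group at level $1$, a firm earns at least $U-1/V$. So $n(U-1/V)\le\sum_i\pi_i\le1-U$, which gives the first bound.

*Accuracy.* If $R=1$ then $L=0$, so assume $R>1$. Let firm $i$ draw $y$ log-uniformly from $[V,RV]$ and serve the groups with $v_g\ge y$ at level $y$. Its expected cost on group $g$ is at most $\mu_g/\ln R$.

Put $X'=\max(X_g,V)$, computed in the original profile. For finite $r$, the firm's expected share of $g$, multiplied by $\ln R$, is at least

$$\int_V^{v_g}\frac{y^r}{y^r+(n-1)X'^r}\,\frac{dy}y=\frac1r\ln\frac{v_g^r+(n-1)X'^r}{V^r+(n-1)X'^r}\ge\ln^+\frac{v_g}{X'}-\frac{\ln n}r .$$

For $r=\infty$, the same lower bound holds because the firm wins whenever $y>X'$. Thus $\pi_i\ln R\ge L-(\ln n)/r-1$ for every $i$. Some firm has $\pi_i\le1/n$, which gives the second bound.

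*Sharpness of $1/(n+1)$.* Take two groups, with any $\mu_B<1/(n+1)$, any $v_B=V$, and $v_A$ large. Choose $r\le1$ small enough that

$$\mu_B<\pi:=\mu_A\Big(\frac1n-\frac{r(n-1)}{n^2}\Big).$$

Let every firm serve only $A$, at level $x^*=r(n-1)v_A/n^2$. A firm's profit on $A$ is concave in its own level and stationary at $x^*$, where it equals $\pi$.

A deviation that does not serve $B$, or serves it at level at least $V$, earns nothing positive on $B$ and so cannot gain. A deviation that serves $B$ below level $V$ has level at most $KV$ on $A$. It earns at most $\mu_B+(KV/x^*)^r$, which is less than $\pi$ for large $v_A$. So this profile is an equilibrium with $U=\mu_B$.

*Winner-take-all duopoly.* Let $n=2$, $\chi=0$ and $\rho=\infty$. An action is now one level $b_i$ together with a set of groups. Take $b_i=1$ when the set is empty.

First, the firms earn equal profits. An action at level $b$ earns at most $\Phi(b)=\sum_g\mu_g(1-b/v_g)^+$. Let $\bar b_i$ be the top of the support of $b_i$. Then $\pi_i\le\Phi(\bar b_i)$, while the rival can approach $\Phi(\bar b_i)$ by choosing a level just above $\bar b_i$. This holds for both $i$, so $\pi_1=\pi_2=:\pi$.

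Second, the firms almost surely do not tie on a group that both serve. Otherwise one of them would gain by raising its level slightly.

Let $H$ be the average of the distribution functions of $b_1$ and $b_2$. Given $b_i$, draw $Q_i$ uniformly from $[H(b_i-),H(b_i)]$, independently for the two firms. The average of the laws of $Q_1$ and $Q_2$ is uniform on $[0,1]$. Almost surely, each served group goes to the serving firm with the larger $Q_i$. Define

$$P_{gi}(z)=\Pr[i\text{ serves }g,\ Q_i>z],\qquad J_g(z)=\big(1-P_{g1}(z)\big)\big(1-P_{g2}(z)\big).$$

Then $J_g(z)$ is the probability that $g$ is unserved or that its winner has $Q_i\le z$. In particular, $U=\sum_g\mu_gJ_g(0)$.

Almost every action played is a best response, so firm $i$'s expected revenue given $Q_i$ is at least $\pi$. Weighting each firm's revenue by $1-e^{Q_i-1}$ and adding gives

$$\sum_g\mu_g\int_0^1(1-e^{z-1})\,dJ_g(z)\ge2\pi\int_0^1(1-e^{z-1})\,dz=\frac{2\pi}e .$$

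Integrating by parts and adding $U$ to both sides yields

$$U+\frac{2\pi}e\le\sum_g\mu_g\Big(\frac{J_g(0)}e+\int_0^1e^{z-1}J_g(z)\,dz\Big).\tag{6}$$

Let $a_g=1-\frac12(P_{g1}(0)+P_{g2}(0))$. The function $\frac12(P_{g1}+P_{g2})$ is $1$-Lipschitz, so the AM–GM inequality gives $J_g(z)\le\min(1,a_g+z)^2$. Direct integration shows that, for $a\in[0,1]$,

$$\frac{a^2}e+\int_0^1e^{z-1}\min(1,a+z)^2\,dz=1-\frac2e+\frac{2a}e .$$

Either firm can serve every group at level $1$ and win all groups that its rival does not serve. Averaging this deviation over the two firms gives $\pi\ge\sum_g\mu_ga_g-1/V$. Substituting these bounds into (6), we obtain

$$U\le1-\frac2e+\frac2{eV}\le1-\frac2e+\frac1V .\qquad\square$$
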